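# The Numerical Embedding Method for the Nonlinear Complementarity Problem under Condition Number Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang proved that the embedding path of a nonlinear complementarity problem exists and is unique if, on the zero set of the homotopy, the normal map is regular and its Jacobians have uniformly bounded inverses. We obtain the same conclusion from weaker inequalities, imposed on a neighborhood of the path. At points with at least three positive components, the bound on the inverse of the reduced Jacobian may be replaced by a bound on its condition number. The off-diagonal block of the inverse is still assumed bounded, and a thin set of singular points is allowed. The number three cannot be lowered to two. We also prove a scale-free result. Suppose that the normal map is regular everywhere, that $f$ has polynomial growth, and that the inverse of the reduced Jacobian is $O(1/\|\nabla f\|)$. Then the normal map is a homeomorphism onto $\mathbb R^n$ or onto a translated open orthant. In this case the path exists from every starting point exactly when the problem is solvable, and solvability is decided by $n$ scalar inequalities.

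*Key words:* Nonlinear complementarity problem, Numerical embedding method, Normal map, Condition number, Global homeomorphism.

## 1. Introduction

The nonlinear complementarity problem is a basic model in optimization and equilibrium theory; see [5] for its theory and algorithms. Classical conditions for unique solvability include positively bounded Jacobians [2] and the uniform P-property. Megiddo and Kojima [11] treated these conditions through a global homeomorphism property.

Robinson [15] laid the foundations of nonsmooth embedding methods. Zhang and Wang [17] studied the Newton homotopy for the B-differentiable equation of Harker and Xiao [8]. They obtained a unique path to a solution from regularity and a uniform bound on the inverse Jacobians. Dontchev et al. [3] tracked strongly regular paths of variational inequalities. Nonsmooth versions of the Hadamard–Lévy theorem (see [6, 7, 16]) allow the inverse to grow like $\omega(\|x\|)$, where $\int^\infty dr/\omega(r)=\infty$. These continuation criteria all restrict the absolute size of the inverse.

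A criterion of another kind is due to Zorich [18]: for $n\ge3$, a locally homeomorphic quasiregular map of $\mathbb R^n$ is a homeomorphism onto $\mathbb R^n$. See [9, 10, 19] for extensions, including the growth condition $\int^\infty dr/(rK(r))=\infty$ on the distortion. These theorems do not cover our situation. The Jacobian of the normal map contains an identity block, so its distortion is large whenever the reduced Jacobian is small, however well conditioned that matrix is. Even Zorich's conclusion of surjectivity can fail (Example 3.9).

This paper answers three questions.

1. Can the condition number replace the norm of the inverse in the theorem of Zhang and Wang? Theorem 3.4 shows that it can, point by point, wherever at least three components are positive. The bounds are imposed on a neighborhood of the path, and the bound of [17] on the off-diagonal block is kept.
2. Can every absolute bound be removed? Theorem 3.7 does this for everywhere regular problems of polynomial growth under a scale-free bound, and determines the range of the normal map. Polynomial growth is weaker than the standing assumption of [17] that $\nabla f$ is Lipschitz.
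3. What can replace the uniform P-property? Theorem 3.8 gives an answer for P-matrix Jacobians.

Two ideas come from the theory around Zorich's theorem: a distortion bound yields an integrable density that controls escape to infinity, and spheres in dimension $n\ge3$ are simply connected. For smooth equations with bounded condition number, Theorem 3.4 belongs to that theory. To our knowledge, the results for the normal map, whose active set changes and whose range may be an orthant, are new.

## 2. Preliminaries

Let $f$ be a $C^1$ map from a neighborhood of $\mathbb R^n_+$ to $\mathbb R^n$. The problem NCP($f$) is to find $z$ with

$$z\ge0,\qquad f(z)\ge0,\qquad z^Tf(z)=0. \tag{2.1}$$

Its solutions are the vectors $x^+$, where $x$ is a zero of the normal map

$$F(x)=f(x^+)+x^-,\qquad x_i^+=\max(x_i,0),\quad x_i^-=\min(x_i,0). \tag{2.2}$$

A *path from $x^0$* is a continuous map $x:[0,1]\to\mathbb R^n$ with $x(0)=x^0$ and

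$$H(x(t),t)=F(x(t))+(t-1)F(x^0)=0,\qquad 0\le t\le1. \tag{2.3}$$

Norms are Euclidean, and $\mathcal H^d$ is Hausdorff measure. We take $n\ge2$, except at the start of an induction.

Put $\alpha=\alpha(x)=\{i:x_i>0\}$ and $\beta=\beta(x)=\{i:x_i=0\}$. An index set $\sigma$ is *admissible at $x$* if $\alpha\subset\sigma\subset\alpha\cup\beta$. We write $\bar\sigma$ for its complement and $f_{\sigma\tau}$ for the blocks of $\nabla f$. The smooth pieces of $F$ at $x$ have the Jacobians

$$A_\sigma(x)=\begin{bmatrix}f_{\sigma\sigma}(x^+)&0\\ f_{\bar\sigma\sigma}(x^+)&I\end{bmatrix},\qquad \sigma\text{ admissible}.$$

**Definition 2.1** [8]. *The point $x$ is regular if $f_{\alpha\alpha}(x^+)$ is nonsingular and $f_{\beta\beta}-f_{\beta\alpha}f_{\alpha\alpha}^{-1}f_{\alpha\beta}$, evaluated at $x^+$, is a P-matrix.*

By Schur's formula, this means that the numbers $\det f_{\sigma\sigma}(x^+)$, with $\sigma$ admissible, are nonzero and have one sign. The empty determinant is $1$. In particular, the regular points form an open set.

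**Theorem 2.2** [14]. *If $x$ is regular, then $F$ maps an open neighborhood of $x$ homeomorphically onto an open neighborhood of $F(x)$, with Lipschitz inverse.*

The theorem to be improved is the following.

**Theorem 2.3** [17, Theorem 3.3]. *Let $\nabla f$ be Lipschitz. Suppose that whenever $H(x,t)=0$ and $0\le t\le1$, the point $x$ is regular and $\|A_\sigma(x)^{-1}\|\le C$ for all admissible $\sigma$. Then there is exactly one path from $x^0$.*

We call $f_{\alpha\alpha}(x^+)$ the *reduced Jacobian*. At a regular point define

$$\nu(x)=\|f_{\alpha\alpha}^{-1}\|,\qquad \kappa(x)=\|f_{\alpha\alpha}\|\,\|f_{\alpha\alpha}^{-1}\|,\qquad \lambda(x)=\|f_{\bar\alpha\alpha}f_{\alpha\alpha}^{-1}\|,$$

where empty blocks have norm $0$. Both $\nu$ and $\lambda$ are norms of blocks of $A_\alpha^{-1}$, so the hypothesis of Theorem 2.3 bounds them by $C$. The numbers $\kappa$ and $\lambda$ do not change when $\nabla f(x^+)$ is multiplied by a positive scalar.

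**Lemma 2.4.** *Let $x(t)$ be a locally Lipschitz curve of regular points, and let $y=F(x)$. Then, for almost every $t$,*

$$\|(x^+)'\|\le\nu(x)\|y'\|,\qquad \|(x^-)'\|\le(1+\lambda(x))\|y'\|. \tag{2.4}$$

*Proof.* For almost every $t$, the derivative $x'$ exists and $x_i'=0$ for all $i\in\beta(x(t))$. At such $t$ the vector $(x^+)'$ is supported on $\alpha$, and $(x^-)'$ is supported on $\bar\alpha$. Moreover $y'_\alpha=f_{\alpha\alpha}x'_\alpha$ and $y'_{\bar\alpha}=f_{\bar\alpha\alpha}x'_\alpha+(x^-)'_{\bar\alpha}$. ∎

We also need three groups of classical results.

**Theorem 2.5** (see [4]). (1) (Area formula.) *If $\Phi$ is a $C^1$ map from an open subset of $\mathbb R^k$ to $\mathbb R^k$ and $a\ge0$ is Borel, then*
$$\int\sum_{\Phi(\xi)=\eta}a(\xi)\,d\eta=\int a\,|\det\nabla\Phi|\,d\xi .$$

(2) (Morrey's inequality.) *Let $T$ be a compact convex polytope of dimension $d\ge1$, and let $q>d$. Every Lipschitz function $\phi$ on $T$ satisfies $\operatorname{osc}_T\phi\le c\|\nabla\phi\|_{L^q(T)}$, with $c=c(T,q)$. By scaling, the same constant serves for all smaller homothetic copies of $T$.*

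**Theorem 2.6.** (1) [1] *For measurable $\mu$ on $\mathbb C$ with $\|\mu\|_\infty<1$, exactly one quasiconformal homeomorphism $\varphi$ of $\mathbb C$ solves $\varphi_{\bar z}=\mu\varphi_z$ and fixes $0$ and $1$. Its inverse has polynomial growth. Every $C^1$ solution of this equation on an open set is a holomorphic function of $\varphi$.*

(2) (Lindelöf; [13, Theorem 3.2], localized by reflection.) *Let $h$ be continuous and injective on a closed upper half-disc and holomorphic inside. Suppose that the image of the diameter is an arc with a continuous tangent. Then $\arg h'$ extends continuously to the open diameter, where it equals the direction angle of that tangent modulo $2\pi$.*

**Theorem 2.7** [12]. *If $\nabla f(z)$ is a P-matrix for all $z\ge0$, then $\max_i(z_i-z_i')(f_i(z)-f_i(z'))>0$ for all distinct $z,z'\ge0$.*

Finally, for $k\ge2$ the exterior of a ball in $\mathbb R^k$ is connected. This gives the following fact.

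**(T)** *For $k\ge2$, a closed unbounded subset of $\mathbb R^k$ with bounded boundary contains the exterior of a ball. It is therefore not contained in $\mathbb R^k_+$.*

## 3. Existence and Continuation of the Path

A *growth function* is a positive continuous function $\omega$ on $[0,\infty)$ with $\int_0^\infty dr/\omega(r)=\infty$. An example is $\omega(r)=C(1+r)\log(2+r)$.

Let $V\subset\mathbb R^n$ be open and convex, let $U$ be a component of $F^{-1}(V)$, and let $Z$ be the set of nonregular points of $U$. Put $m=3$. If $F$ is known to be injective on $U$, one may take $m=2$ instead. We assume that there are constants $r_0,C>0$ and a growth function $\omega$ with the following properties.

**(A1)** $\|x^+\|<r_0$ on $Z$, $\mathcal H^{n-2}(F(Z))=0$, and $F$ is nonconstant on every connected subset of $Z$ with more than one point.

**(A2)** Every $x\in U$ with $\|x^+\|\ge r_0$ satisfies

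$$\nu(x)\le\omega(\|x^+\|)\qquad\text{or}\qquad\Big[\,|\alpha(x)|\ge m\ \text{ and }\ \|x^+\|\,\kappa(x)\le\omega(\|x^+\|)\Big].$$

**(A3)** Every $x\in U$ with $\|x^+\|\ge r_0$ satisfies $\lambda(x)\le C$.

Condition (A1) holds if $Z$ is empty. The alternative in (A2) may change from point to point, and the second alternative places no bound on $\nu$. These assumptions remain in force through Theorem 3.4.

Define

$$\Psi(r)=1+\int_{r_0}^{\max(r,r_0)}\frac{ds}{\omega(s)},\qquad \psi=\log\Psi .$$

Put $\rho=1/(\omega\Psi)$ on $(r_0,\infty)$ and $\rho=0$ on $[0,r_0]$. Then $\psi'=\rho$ except at $r_0$, and $\psi(r)\to\infty$ as $r\to\infty$.

**Lemma 3.1.** *There are Borel functions $g_\sigma:\mathbb R^\sigma\to[0,\infty]$, with $g_\sigma=0$ for $|\sigma|<m$ and $g_\sigma\in L^{|\sigma|}(\mathbb R^\sigma)$ otherwise, such that*

$$\rho(\|x^+\|)\,\nu(x)\le1+g_{\alpha}\big(F(x)_{\alpha}\big),\qquad x\in U\setminus Z,\quad\alpha=\alpha(x). \tag{3.1}$$

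*In particular, $g(y)=1+\sum_\sigma g_\sigma(y_\sigma)$ belongs to $L^m_{\rm loc}(\mathbb R^n)$.*

*Proof.* Let $k=|\sigma|\ge m$, and put $\Phi(\xi)=f_\sigma(\xi,0)$ for $\xi\in\mathbb R^\sigma$ with $\xi>0$. Let $E$ be the set where $\|\xi\|>r_0$, the matrix $\nabla\Phi(\xi)$ is nonsingular, and its condition number is at most $\omega(\|\xi\|)/\|\xi\|$. Define

$$g_\sigma(\eta)^k=\sum_{\xi\in E,\ \Phi(\xi)=\eta}\rho(\|\xi\|)^k\,\|\nabla\Phi(\xi)^{-1}\|^k .$$

This function is Borel, since $E$ splits into countably many Borel pieces on which $\Phi$ is the restriction of a diffeomorphism.

A nonsingular $k\times k$ matrix $M$ satisfies $\|M^{-1}\|^k|\det M|\le(\|M\|\|M^{-1}\|)^{k-1}$. The area formula and polar coordinates therefore give

$$\int g_\sigma^k\le c_k\int_{r_0}^\infty\rho^k\Big(\frac\omega r\Big)^{k-1}r^{k-1}dr=c_k\int_{r_0}^\infty\frac{\Psi'}{\Psi^k}\,dr=\frac{c_k}{k-1}.$$

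If $\|x^+\|\le r_0$, or if the first alternative of (A2) holds, the left side of (3.1) is at most $1$. Otherwise take $\sigma=\alpha(x)$. Then $x_\sigma\in E$ and $\Phi(x_\sigma)=F(x)_\sigma$, so the left side is at most $g_\sigma(F(x)_\sigma)$. ∎

A *section* over a set $T\subset V$ is a continuous map $s:T\to U$ with $F(s(y))=y$. Suppose that $T$ is connected and misses $F(Z)$. By Theorem 2.2, sections over $T$ are then locally Lipschitz, and two sections that agree at one point coincide.

**Lemma 3.2.** *Let $T\subset V\setminus F(Z)$ be a compact convex polytope of dimension $d\ge1$. Suppose that a Borel function $G\in L^q(T)$, with $q>d$, satisfies*

$$\rho(\|x^+\|)\nu(x)\le G(F(x))\qquad\text{for all }x\in U\cap F^{-1}(T).$$

*Then a section over $T$ passes through every point $a\in U\cap F^{-1}(T)$.*

*Proof.* Put $T_\tau=F(a)+\tau(T-F(a))$ for $0\le\tau\le1$. Suppose that a section $s$ through $a$ exists over $T_\tau$ with $\tau<1$, as it does for $\tau=0$. The map $F$ is injective on the compact set $s(T_\tau)$ and is a local homeomorphism at its points. Hence it is a homeomorphism on a neighborhood of that set, and $s$ extends to some $T_{\tau'}$ with $\tau'>\tau$.

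Now suppose that $s$ exists over every $T_\tau$ with $\tau<\tau_0$, and thus over their convex union $D$. By (2.4), the function $\phi=\psi(\|s^+\|)$ satisfies $\|\nabla\phi\|\le\sqrt d\,G$ almost everywhere. Morrey's inequality bounds $\phi$ on $T_\tau$ independently of $\tau$. So $s^+$ is bounded on $D$, and so is $s^-(y)=y-f(s^+(y))$.

Let $y\in T_{\tau_0}=\overline D$. Choose $y^j\in D$ with $y^j\to y$ and $s(y^j)\to x$. Then $F(x)=y$. Since $U$ is closed in $F^{-1}(V)$, the point $x$ lies in $U$, and so it is regular. The local inverse at $x$, defined on a ball $N$ about $y$, agrees with $s$ at $y^j$ for large $j$. It therefore agrees with $s$ on the convex set $N\cap D$. Thus $s$ extends continuously to $T_{\tau_0}$.

Together, the two steps give a section over $T_1=T$. ∎

Call a nondegenerate segment or triangle $T\subset V$ *good* if it misses $F(Z)$ and $g\in L^m(T)$. Among the translates of a given segment or triangle that lie in $V$, almost all are good. Indeed, the integrability follows from Fubini's theorem. Also, by (A1), the projection of $F(Z)$ onto the orthogonal complement of $T$ is a null set. (For $n=2$, the set $Z$ is empty.)

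Lemma 3.2, with $G=g$, applies to good segments. When $m=3$, it also applies to good triangles.

**Lemma 3.3.** *There is a continuous map $u:V\to\mathbb R^n\cup\{\infty\}$ such that, with $S=u^{-1}(\infty)$, the map $F:U\to V\setminus S$ is a homeomorphism with inverse $u$. Moreover, there is an open set $W\subset V\setminus S$, dense in $V$, on which $u$ takes regular values and which has the following property.*

**(P)** *If $N\subset V$ is open and convex, any $y,y'\in N\cap W$ can be joined in $N\cap W$ by polygonal lines of length arbitrarily close to $\|y-y'\|$.*

*Proof.* First, $Z\ne U$. Otherwise $F$ would be $C^1$ with singular Jacobian on some ball in $U$. The constant rank theorem, applied where the rank is largest, would give an arc on which $F$ is constant, contrary to (A1). Fix a component $U_0$ of the open set $U\setminus Z$.

*Step 1: $F$ is injective on $U_0$.* For $m=2$ this is assumed, so let $m=3$. Suppose that $a,a'\in U_0$ are distinct and have the same image. Join them by a curve in $U_0$, and cover the curve by the ranges of local inverses. We obtain open balls $D_1,\dots,D_l\subset V$, sections $u_j:D_j\to U_0$, and points $y^0,\dots,y^l=y^0$ with

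$$y^{j-1},y^j\in D_j,\qquad u_j(y^j)=u_{j+1}(y^j)\ \ (j<l),\qquad u_1(y^0)=a,\qquad u_l(y^0)=a'.$$

After deleting trivial steps, consecutive points are distinct. Choose $y^*\in V$ on none of the lines through consecutive points. Let $T_j$ be the triangle with vertices $y^*,y^{j-1},y^j$.

For almost every small vector $v$, all the triangles $T_j+v$ are good. Let $s_j$ be the section over $T_j+v$ that agrees with $u_j$ on $[y^{j-1},y^j]+v$. The sections $s_j$ and $s_{j+1}$ agree at $y^j+v$, hence along $[y^j,y^*]+v$. So all the $s_j$ agree at $y^*+v$. Consequently $s_1=s_l$ along $[y^*,y^0]+v$, and $u_1(y^0+v)=u_l(y^0+v)$. Letting $v\to0$ gives $a=a'$, a contradiction.

*Step 2: the set $W$.* Put $W=F(U_0)$ and $u=(F|_{U_0})^{-1}$. A good segment that meets $W$ lies in $W$, because the image of a section over it is a connected subset of $U\setminus Z$. Apply this to small translates of $[y,y']$. Taking $y\in W$ and $y'\in V$ shows that $W$ is dense. Taking $y,y'\in N\cap W$, and adding two short segments at the ends, proves (P).

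*Step 3: extension.* Fix $p\in V$. Let $L$ be the set of cluster values of $u(y)$ in $\mathbb R^n\cup\{\infty\}$ as $y\to p$ within $W$. By (P), $L$ is a decreasing intersection of nonempty compact connected sets. Hence it is nonempty, compact and connected. Its finite points lie in $U\cap F^{-1}(p)$.

If $L$ had more than one point, it would contain a nontrivial continuum in $\mathbb R^n$, by the boundary bumping theorem. A regular point is isolated in its fiber, so this continuum would lie in $Z$, contrary to (A1). Hence $u$ has a limit at every $p$, and it extends continuously to $V$.

On $V\setminus S$ we have $F\circ u=\mathrm{id}$. By invariance of domain, $u(V\setminus S)$ is an open subset of $U$. It is also closed in $U$: if $u(y^j)\to x\in U$, then $y^j\to F(x)\in V$ and $u(F(x))=x$. Since $U$ is connected, $u(V\setminus S)=U$. ∎

We now use the complementarity structure to show that $S$ is empty.

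**Theorem 3.4.** *Under* (A1)–(A3), *$F$ maps $U$ homeomorphically onto $V$. If $0\in V$, then from every $x^0\in U$ there is exactly one path. It depends continuously on $x^0$, and it is locally Lipschitz near each $t$ at which $x(t)$ is regular. It ends at the only zero $x^*$ of $F$ in $U$, and $(x^*)^+$ solves* NCP($f$).

*Proof.* Suppose that $S\ne\emptyset$. Since $u^-(y)=y-f(u^+(y))$, we have $\|u^+(y)\|\to\infty$ as $y$ tends to a point of $S$. Thus each point of $S$ is the center of a ball $N\subset V$ with $\|u^+\|>r_0$ on $N\setminus S$. By (A3), (2.4) and (P), the map $u^-$ is Lipschitz on the dense subset $N\cap W$ of $N$. Hence $u^-$ extends to a continuous map $w:V\to\mathbb R^n$ with $w\le0$.

*Step 1: fixing the active set.* Choose $p\in S$ so that $w(p)$ has as many negative components as possible. Put $\sigma=\{i:w_i(p)=0\}$. We claim that $u_\sigma(y)>0$ for all $y\notin S$ near $p$.

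If not, there are $i\in\sigma$ and $y^j\to p$ with $y^j\notin S$ and $u_i(y^j)\le0$. Fix a small $\varepsilon>0$. For large $j$ and $0\le\tau\le\varepsilon$,

$$F(u(y^j)-\tau e_i)=y^j-\tau e_i\in V.$$

These segments therefore lie in $U$, and $u(y^j-\varepsilon e_i)=u(y^j)-\varepsilon e_i$. In the limit,

$$p-\varepsilon e_i\in S,\qquad w(p-\varepsilon e_i)=w(p)-\varepsilon e_i .$$

This contradicts the choice of $p$ and proves the claim.

We can now choose $\delta>0$ and an open cube $N=N_\sigma\times N_{\bar\sigma}\subset V$, centered at $p$ and of side less than $\delta$, such that

$$\alpha(u(y))=\sigma,\qquad u_i(y)\le-\delta\ \ (i\in\bar\sigma),\qquad\|u^+(y)\|>r_0\qquad(y\in N\setminus S). \tag{3.2}$$

Put $k=|\sigma|$. If $k<m$, then (3.1), (2.4) and (P) show that $\psi(\|u^+\|)$ is Lipschitz on $N\cap W$. This is impossible, because it tends to infinity at $p$. So $k\ge m\ge2$.

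*Step 2: reduction to $k$ variables.* Let $y\in N\setminus S$, and let $y'\in N$ satisfy $y'_\sigma=y_\sigma$. By (3.2), $F$ maps the segment from $u(y)$ to $u(y)+y'-y$ onto $[y,y']$. This segment lies in $U$, so $y'\notin S$. Therefore

$$S\cap N=S'\times N_{\bar\sigma},$$

where $S'$ is closed and nowhere dense in $N_\sigma$ and contains $p_\sigma$.

On $N_\sigma\setminus S'$ define $v(\eta)=u_\sigma(\eta,p_{\bar\sigma})$. Then $v>0$ and $f_\sigma(v(\eta),0)=\eta$. So $v$ is continuous and injective, hence open. Also, $\|v(\eta)\|\to\infty$ as $\eta$ tends to a point of $S'$.

*Step 3: enclosing $p_\sigma$.* By Fubini's theorem, we can choose a closed box $T\subset N_\sigma$ such that $p_\sigma$ is an interior point, one vertex lies outside $S'$, and $g_\sigma^k$ is integrable over every facet.

By (3.2) and (A1), $N$ misses $F(Z)$. Hence Lemma 3.2 applies to each facet of $T\times\{p_{\bar\sigma}\}$, with $d=k-1$, $q=k$ and $G=1+g_\sigma$. It shows that a facet of $T$ containing one point outside $S'$ misses $S'$ entirely. This applies first to the facets through the chosen vertex. Since $k\ge2$, every other facet meets one of these. Thus $\partial T\cap S'=\emptyset$.

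The set $v(T\setminus S')$ is closed and unbounded, and its boundary lies in the compact set $v(\partial T)$. It is also contained in $\mathbb R^k_+$. This contradicts (T), so $S=\emptyset$.

If $0\in V$ and $x^0\in U$, then $x(t)=u((1-t)F(x^0))$ is a path, because $V$ is convex. Every path from $x^0$ stays in $U$, so it coincides with this one. The remaining assertions follow from the continuity of $u$ and Theorem 2.2. ∎

**Remark.** Regularity and the inequality of Theorem 2.3 imply (A1)–(A3) point by point. Imposing our conditions on $U$, rather than on the zero set of $H$, loses no case of that theorem. Indeed, suppose that there is a path consisting of regular points. Then $F$ is a homeomorphism on a bounded regular neighborhood of it. For a sufficiently thin convex neighborhood $V$ of $[0,F(x^0)]$, the component $U$ containing $x^0$ is therefore bounded and regular, and (A1)–(A3) hold.

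Thus a regular path from $x^0$ exists if and only if (A1)–(A3) hold with $Z=\emptyset$ for some $V\ni0$ and $U\ni x^0$. Theorem 3.4 also covers paths that are not regular (Example 3.9).

We turn to global results. Suppose that $F$ is regular everywhere. The common sign of the admissible determinants is locally constant, and it is positive for $x<0$. So regularity everywhere means that

$$\det f_{\sigma\sigma}(z)>0\qquad\text{whenever }z\ge0\text{ and }z_{\bar\sigma}=0. \tag{3.3}$$

In particular, $s\mapsto f_i(se_i)$ is strictly increasing. Define

$$b_i=\lim_{s\to\infty}f_i(se_i)\in(-\infty,\infty],\qquad B=\{y:y_i<b_i\text{ for all }i\}. \tag{3.4}$$

Note that $F(0)\in B$. For $n=1$, the map $F$ is a homeomorphism onto $B$.

The *$i$-th subproblem* is obtained by setting $z_i=0$ and deleting $f_i$. It satisfies (3.3) and has the same numbers $b_j$ for $j\ne i$. Denote its normal map by $F^{(i)}$ and its set (3.4) by $B^{(i)}$.

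**Lemma 3.5.** *Let $F$ be regular everywhere. Suppose that, for some growth function $\omega$, we have $\min\{\nu(x),\|x\|\kappa(x)\}\le\omega(\|x\|)$ for all $x>0$ of large norm. Suppose also that each $F^{(i)}$ is injective, with range containing $B^{(i)}$. If $n=2$, assume in addition that $F$ is injective. Then $F$ maps each component of $F^{-1}(B)$ homeomorphically onto $B$.*

*Proof.* Let $V$ be an open ball with closure in $B$. If $x_i\le0$, the components $F_j(x)$, $j\ne i$, are those of $F^{(i)}((x_j)_{j\ne i})$. Each $F^{(i)}$ has a continuous inverse on $B^{(i)}$. Hence $x^+$ is bounded on the part of $F^{-1}(V)$ outside the open positive orthant.

For large $r_0$, conditions (A2) and (A3) therefore concern only points $x>0$, where $|\alpha|=n$ and $\lambda=0$. Theorem 3.4 applies to every component of $F^{-1}(V)$, with $m=\min(n,3)$. So $F:F^{-1}(B)\to B$ is a covering map. The conclusion follows because $B$ is convex. ∎

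We say that $f$ has *polynomial growth* if $\|f(z)\|\le c(1+\|z\|)^l$ on $\mathbb R^n_+$ for some $c$ and $l$. This supplies the injectivity needed in two variables.

**Lemma 3.6.** *Let $n=2$. If $F$ is regular everywhere, $\kappa$ is bounded, and $f$ has polynomial growth, then $F$ is injective.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $Q=\mathbb R^2_+$. The dilatation $\mu=f_{\bar z}/f_z$ has modulus bounded away from $1$ inside $Q$. Extend it to the plane by $\mu(\bar z)=\overline{\mu(z)}$ and $\mu(-z)=\mu(z)$, and take $\varphi$ from Theorem 2.6(1).

By uniqueness, $\varphi$ commutes with conjugation and with $z\mapsto-z$. So it maps $Q$, and each edge of $Q$, onto itself. The map $h=f\circ\varphi^{-1}$ is continuous and locally injective on $Q$. It is holomorphic inside and has polynomial growth. We shall prove that $\operatorname{Re}h'>0$.

*Step 1: boundary values.* By Theorem 2.6(2), a harmonic branch $\theta$ of $\arg h'$ extends continuously to the two open edges. By (3.3), $\partial_1f_1>0$ on the real edge and $\partial_2f_2>0$ on the imaginary edge. Hence $\cos\theta>0$ on both edges.

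At the corner, let $a_1\in(-\pi/2,\pi/2)$ and $a_2\in(0,\pi)$ be the arguments of $\partial_1f(0)$ and $\partial_2f(0)$. Since $\det\nabla f(0)>0$, the angle $\vartheta=a_2-a_1$ lies in $(0,\pi)$. Put $\chi=e^{-ia_1}(h-h(0))$. Near $0$, the values of $\arg\chi$ lie in an arbitrarily small neighborhood of $[0,\vartheta]$. So

$$h_1(\zeta^2)=\chi(\zeta)^{\pi/\vartheta}$$

defines a continuous injective map $h_1$ on a small closed upper half-disc, holomorphic inside.

The tangent angle of the image of the diameter tends to $0$ from both sides of the origin. By Theorem 2.6(2), a branch of $\arg h_1'$ tends to $0$ there. Differentiating the last identity, we find that, for a suitable branch,

$$\theta(\zeta)=a_1+\arg\zeta-(\pi/\vartheta-1)\arg\chi(\zeta)+o(1)\qquad(\zeta\to0).$$

Thus $\theta$ is bounded near $0$. Its limits along the two edges are $a_1$ and $a_2-\pi/2$, both in $(-\pi/2,\pi/2)$. Therefore $|\theta|<\pi/2$ on both open edges.

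*Step 2: the interior.* Let $\Lambda$ be holomorphic on the upper half-plane, with $\operatorname{Im}\Lambda$ equal to the Poisson integral of the boundary values of $\theta(\sqrt\xi)$. Then $|\operatorname{Im}\Lambda|<\pi/2$. Put

$$E(\xi)=\log h'(\sqrt\xi)-\Lambda(\xi).$$

The imaginary part of $E$ vanishes on $\mathbb R\setminus\{0\}$ and is bounded near $0$. By reflection and removal of the singularity, $E$ extends to an entire function that is real on $\mathbb R$.

Since $\operatorname{Re}e^{-\Lambda}>0$, we have $|e^{-\Lambda(\xi)}|\le c(1+|\xi|)^2/\operatorname{Im}\xi$. Also, $\operatorname{dist}(\zeta,\partial Q)\ge\operatorname{Im}(\zeta^2)/(2|\zeta|)$. Cauchy's estimate therefore gives $|h'(\sqrt\xi)|\le c(1+|\xi|)^{l}/\operatorname{Im}\xi$ for some $c$ and $l$. Hence

$$\operatorname{Re}E(\xi)\le c'\log(2+|\xi|)+2\log^+(1/|\operatorname{Im}\xi|).$$

The mean of $\operatorname{Re}E$ over $|\xi|=r$ is constant, so the mean of $|\operatorname{Re}E|$ is $O(\log r)$. The Taylor coefficients of $E$ thus satisfy $|E_j|r^j=O(\log r)$ for $j\ge1$. So $E$ is a real constant, and $\operatorname{Re}h'>0$ inside $Q$.

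*Step 3: injectivity.* We now have $\langle h(\zeta)-h(\zeta'),\zeta-\zeta'\rangle>0$ for distinct $\zeta,\zeta'\in Q$. This follows by integration along the segment, or from (3.3) if the segment lies in an edge.

Suppose that $F(x)=F(x')$. The points $\zeta=\varphi(x^+)$ and $\zeta'=\varphi(x'^+)$ have the same supports as $x^+$ and $x'^+$. Therefore

$$\langle h(\zeta)-h(\zeta'),\zeta-\zeta'\rangle=\langle x'^--x^-,\zeta-\zeta'\rangle=\langle x'^-,\zeta\rangle+\langle x^-,\zeta'\rangle\le0 .$$

It follows that $x^+=x'^+$, and then $x=x'$. ∎

**Theorem 3.7.** *Let $F$ be regular everywhere, and let $f$ have polynomial growth.*

(1) *If $\kappa$ is bounded and all $b_i=\infty$, then $F$ is a homeomorphism onto $\mathbb R^n$.*

(2) *Suppose that, for some $K$,*

$$\|\nabla f(x^+)\|\,\nu(x)\le K\qquad\text{for all }x. \tag{3.5}$$

*Then $F$ is a homeomorphism onto $B$. Either all $b_i$ are infinite, or all are finite and $f(z)\to b$ as $\|z\|\to\infty$ in $\mathbb R^n_+$.*

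*In either case the following are equivalent:*

- (a) NCP($f$) *has a solution;*
- (b) *for each $i$ there is $s\ge0$ with $f_i(se_i)>0$;*
- (c) *from every $x^0\in\mathbb R^n$ there is exactly one path.*

*When they hold, the solution is unique and the paths are Lipschitz.*

*Proof.* The hypotheses pass to the subproblems, and the case $n=1$ is clear. Part (1) follows by induction from Lemmas 3.5 and 3.6, with $\omega$ a multiple of $1+r$.

For (2), note that (3.5) implies $\kappa\le K$. By (1), we may assume that some $b_j$ is finite. We again use induction on $n$, and write $Q=\mathbb R^n_+$.

*Step 1: limits on facets.* Suppose that $b_j<\infty$ and $i\ne j$. By induction, $F^{(i)}$ is a homeomorphism onto the convex set $B^{(i)}$. Moreover, $f_l(z)\to b_l<\infty$ for all $l\ne i$ as $z\to\infty$ in the facet $z_i=0$.

For $\eta\in B^{(i)}$, let $z(\eta)$ be the positive part of $(F^{(i)})^{-1}(\eta)$, regarded as a point of this facet. By (2.4) and (3.5), the function $\eta\mapsto f_i(z(\eta))$ is Lipschitz with constant $K$. It therefore has a finite limit at the vertex $(b_l)_{l\ne i}$. Each point $z$ of the facet equals $z(\eta)$ for $\eta=(f_l(z))_{l\ne i}$. Hence the whole vector $f(z)$ has a finite limit at infinity along this facet.

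We shall also use the following observation. We have $F_i(x)\le f_i(x^+)$, with equality on $Q$, and $F$ is an open map. Consequently

$$\text{no }f_i\text{ attains its supremum over }Q. \tag{3.6}$$

*Step 2: the case $n=2$.* Say $b_1<\infty$. By Step 1, $f$ has a finite limit $y^\infty$ along the first edge. By Lemma 3.6, $f$ is injective on $Q$. Put

$$\ell(r)=\int_{Q\cap\{\|z\|=r\}}\frac{\|\nabla f\|}{1+\|f\|^2}\,ds .$$

We have $\|\nabla f\|^2\le K\det\nabla f$. The Cauchy–Schwarz inequality and the area formula give

$$\int_1^\infty\frac{\ell(r)^2}{r}\,dr\le\frac{\pi K}{2}\int_{\mathbb R^2}\frac{dy}{(1+\|y\|^2)^2}<\infty .$$

So there are radii $r_j\uparrow\infty$ for which the spherical lengths of the images of the quarter circles tend to $0$. These images converge uniformly to $y^\infty$. It follows that $b_2<\infty$ and $y^\infty=b$. By Step 1, $f$ also tends to $b$ along the second edge.

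Since $f$ is open inside $Q$, the maximum of $\|f-b\|$ over $Q\cap\{r_j\le\|z\|\le r_{j+1}\}$ is attained on the boundary. Hence $f(z)\to b$ in all of $Q$. Now (3.6) gives $f<b$ on $Q$, so $F^{-1}(B)=\mathbb R^2$. Lemma 3.5 completes this case.

*Step 3: the case $n\ge3$.* Any two indices belong to a common subproblem, so all $b_i$ are finite. By Step 1, $f$ has a limit along each facet. Any two facets share an edge, so all these limits agree, and they equal $b$. Thus $\Gamma=f(\partial Q)\cup\{b\}$ is compact. Let $D$ be its convex hull. We claim that $f(Q)\subset D$.

Otherwise some component $Y$ of $F^{-1}(\mathbb R^n\setminus D)$ meets $Q$. It misses $\partial Q$, so it lies in the open positive orthant. For each open ball $V\subset\mathbb R^n\setminus D$, Theorem 3.4 applies to every component of $F^{-1}(V)$ contained in $Y$. Hence $F:Y\to\mathbb R^n\setminus D$ is a covering map. Its base is simply connected, so it is a homeomorphism.

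For large $r$, the set $\{x\in Y:\|F(x)\|\ge r\}$ is then closed in $\mathbb R^n$ and unbounded, and its boundary is compact. This contradicts (T) and proves the claim.

By the claim and (3.6), the maximum of $y_i$ over $\Gamma$ is not attained on $f(\partial Q)$. So $f(\partial Q)\subset B$ and $D\subset B\cup\{b\}$. Using (3.6) again, we get $f<b$ on $Q$, that is, $F^{-1}(B)=\mathbb R^n$. By Lemma 3.5, $F$ is a homeomorphism onto $B$. As $z\to\infty$ in $Q$, the point $f(z)=F(z)$ stays in $D$ and leaves every compact subset of $B$. It therefore tends to $b$. This completes the induction.

Finally, (a) and (b) both say that $0\in B$. In that case $x(t)=F^{-1}((1-t)F(x^0))$ is the unique path, since $B$ is convex. It is Lipschitz by Theorem 2.2 and compactness. Conversely, (c) implies (a). ∎

For P-matrix Jacobians, neither polynomial growth nor (A3) is needed.

**Theorem 3.8.** *Let $\nabla f(z)$ be a P-matrix for all $z\ge0$. Suppose that, for some growth function $\omega$,*

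$$\min\{\nu(x),\ \|x^+\|\kappa(x)\}\le\omega(\|x^+\|)$$

*whenever $|\alpha(x)|\ge2$ and $\|x^+\|$ is large. Then $F$ is injective and its range contains $B$. If all $b_i>0$, there is exactly one path from each $x^0$ with $F(x^0)\in B$. If all $b_i=\infty$, this includes every $x^0$.*

*Proof.* Condition (3.3) holds. If $F(x)=F(x')$, then for every $i$,

$$(x_i^+-x_i'^+)\big(f_i(x^+)-f_i(x'^+)\big)=-(x_i^+-x_i'^+)(x_i^--x_i'^-)\le0 .$$

Theorem 2.7 gives $x^+=x'^+$, and hence $x=x'$. The hypotheses pass to the subproblems, so Lemma 3.5 and induction show that the range contains $B$. The path is $F^{-1}((1-t)F(x^0))$. ∎

A $C^1$ uniform P-function with modulus $c$ has P-matrix Jacobians and satisfies $\nu\le1/c$ and $b_i=\infty$ for all $i$. So Theorem 3.8 contains [17, Theorem 3.5].

**Example 3.9** (scope of the results). (1) Let $M$ be a P-matrix with positive entries, let $a>0$, and put

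$$f_i(z)=q_i-(1+(Mz)_i)^{-a}.$$

Then $\nabla f=D(z)M$, where $D(z)$ is diagonal with entries comparable to $(1+\|z\|)^{-1-a}$. Hence (3.3) and (3.5) hold, and $F$ is a homeomorphism onto $\{y<q\}$. For $q>0$, the path exists from every starting point.

Here $f$ is bounded and $\nu(x)$ grows like $\|x^+\|^{1+a}$. No criterion that implies surjectivity of $F$, such as the global Hadamard–Lévy condition, can apply. The hypotheses of Theorem 3.7(2) survive the addition of any $C^1$ term whose Jacobian has norm at most $\varepsilon(1+\|z\|)^{-1-a}$, with $\varepsilon$ small.

(2) Let $n\ge3$, $z^*>0$ and $f(z)=\|z-z^*\|^2(z-z^*)$. Conditions (A1)–(A3) hold with $V=\mathbb R^n$ and $Z=\{z^*\}$. Theorem 2.3 applies to no starting point, because the solution is singular.

**Example 3.10** (sharpness). (1) Let $n=2$ and $J=\int_0^\infty e^{-s^4}ds$. In complex notation, put

$$f(z)=\int_0^ze^{s^4}ds-2Je^{i\pi/4}.$$

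The derivative never vanishes, and it is real and at least $1$ on both edges. So $F$ is regular everywhere, $\lambda=0$, $b_1=b_2=\infty$, and (3.5) holds with $K=1$. Also, $\nu\le1$ where $|\alpha|=1$.

The solution of (2.3) starting at $x^0=0$ is $x(t)=r(t)e^{i\pi/4}$, where $\int_0^{r(t)}e^{-s^4}ds=2Jt$. It escapes to infinity as $t\to1/2$. Thus, for $n=2$, the growth assumption in Theorem 3.7 cannot be dropped. Likewise, Theorem 3.4 fails with $m=2$ if injectivity is not assumed. The latter failure occurs for every $n\ge2$: for $j\ge3$, add $f_j=z_j+1$ and $x_j^0=-1$, and take $V=\{y:y_j<1\text{ for }j\ge3\}$.

(2) Let $n\ge3$, $f_i(z)=\arctan z_i-2$ and $x^0=(1,\dots,1)^T$. On the zero set of $H$, every point is regular, with $|\alpha|=n$, $\kappa=1$ and $\lambda=0$. Yet NCP($f$) has no solution. So a bound on the condition number along that zero set alone is not enough.

(3) Let $\omega$ be positive, continuous and nondecreasing, with $\int_0^\infty ds/\omega(s)<\infty$. Put $f_i(z)=-\int_{z_i}^\infty ds/\omega(s)$. Then $F$ is regular everywhere, $\lambda=0$ and $\nu(x)\le\omega(\|x^+\|)$, but there is no solution. So the divergence required of a growth function is necessary.

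We do not know whether (A3) can be omitted from Theorem 3.4, or whether Theorem 3.7 needs polynomial growth when $n\ge3$.
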